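\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\oR}{{\mathbb R}}
\newcommand{\oN}{{\mathbb N}}
\newcommand{\oZ}{{\mathbb Z}}
\newcommand{\oE}{{\mathbb E}}
\newcommand{\MH}{{\mathcal H}}

\title[Sequences of grid minima over the simplex]{An inverse theorem for the grid minima of a polynomial over the simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Polynomial optimization over the simplex, regular grid, hypergeometric distribution, quasi-polynomial}
\subjclass[2020]{90C26, 90C20, 90C10}

\begin{document}

\begin{abstract}
Minimizing a polynomial over the points of the standard simplex with denominator $r$, for $r=1,2,\dots$, gives a sequence of upper bounds on its minimum. We ask which sequences arise in this way. For quadratic forms with rational coefficients, they are exactly the rational sequences that are nonincreasing along divisibility, attain their infimum, and have an eventually periodic error after multiplication by $r^2$. We also determine all sequences of relative errors of quadratic forms, and all sequences of cubic forms whose rational minimizers are dense among the minimizers. In every degree, we extend the hypergeometric inequality of De Klerk, Laurent and Sun to all pairs of grids. Given a bound on the Bernstein coefficients, these inequalities are the only constraints on any finite set of grid minima.
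\end{abstract}

\maketitle

\section{Introduction and preliminaries}

Let $\MH_{n,d}$ be the set of forms of degree $d\ge2$ in $n$ variables with rational coefficients. The standard simplex and its regular grids are
\[
\Delta_n=\Big\{x\in\oR^n_+:\sum_{i=1}^nx_i=1\Big\},\qquad \Delta(n,r)=\{x\in\Delta_n: rx\in\oN^n\}.
\]
For $f\in\MH_{n,d}$, let $\underline f$ and $\overline f$ be the minimum and maximum of $f$ on $\Delta_n$, and put
\[
f_{\Delta(n,r)}=\min_{x\in\Delta(n,r)}f(x),\qquad
\rho_r(f)=\frac{f_{\Delta(n,r)}-\underline f}{\overline f-\underline f}\quad(\text{if }\overline f>\underline f).
\]
We call $(f_{\Delta(n,r)})_{r\ge1}$ the \emph{grid sequence} of $f$. It tends to $\underline f$, but it need not be monotone, because consecutive grids are not nested.

\subsection*{Known approximation results}
Bomze and De Klerk \cite{BK} proved that $\rho_r(f)\le1/r$ for quadratic $f$. De Klerk, Laurent and Parrilo \cite{KLP} obtained a bound of order $1/r$, independent of $n$, in each fixed degree. A probabilistic proof is given in \cite{KLSa}, and an extension to families of polynomials in \cite{BCCF}. Y{\i}ld{\i}r{\i}m \cite{Y} studies the monotone bounds obtained from unions of grids.

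The work closest to ours is that of De Klerk, Laurent and Sun, who compared two terms of the same grid sequence.

\begin{theorem}[\cite{KLS}]\label{thmKLS}
\begin{itemize}
\item[(i)] If $f\in\MH_{n,2}$, $1\le r\le m$ and $m\ge2$, then
\[
f_{\Delta(n,r)}-f_{\Delta(n,m)}\le\frac{m-r}{r(m-1)}\,(\overline f-\underline f).
\]
\item[(ii)] If $f\in\MH_{n,d}$ has a rational global minimizer, then $f_{\Delta(n,r)}-\underline f=O(1/r^2)$.
\end{itemize}
\end{theorem}

They also gave versions of (i) in degree $d$, for $m\ge\max\{r,d\}$. The rationality assumption in (ii) was later removed in \cite{KLSV}. For $d=2$ it always holds, by \emph{Vavasis' theorem} \cite{V}: a quadratic polynomial with rational coefficients attains its minimum over a nonempty rational polytope at a rational point.

\subsection*{Contribution of this paper}
These results give necessary conditions on a grid sequence. We ask for conditions that are also sufficient. Which sequences are grid sequences in degree $d$, when the number of variables is free? Do the terms obey further inequalities, beyond those of the type in Theorem \ref{thmKLS}(i)? We know of no earlier work on these questions.

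\begin{definition}\label{defadm}
A sequence $(a_r)_{r\ge1}$ of rational numbers is \emph{$d$-admissible} if
\begin{itemize}
\item[(A1)] $a_r\le a_m$ whenever $m$ divides $r$;
\item[(A2)] it has a smallest term $a$;
\item[(A3)] $a_r-a=p_r(1/r)$ for all large $r$, where $p_r(t)$ is a rational linear combination of $t^2,\dots,t^d$ that depends only on $r$ modulo some fixed $M\ge1$.
\end{itemize}
\end{definition}

Our main construction shows that every $d$-admissible sequence is, term by term, the grid sequence of a form of degree $d$. It also gives the exact infimum of the largest Bernstein coefficient of such a form (Theorem \ref{thminfinite}). Conversely, grid sequences are admissible for all quadratics (Corollary \ref{corquad}) and for the cubics whose rational minimizers are dense among the minimizers (Theorem \ref{thmcubic}). In degree four the converse fails, even with a unique, rational minimizer.

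For quadratics we go further and characterize the sequences $(\rho_r(f))_{r\ge1}$ (Theorem \ref{thmquad}). Thus every relation between these ratios that holds in all dimensions follows from our conditions. One of the conditions is an inequality of a new type, obtained by sampling from two boxes at once, and it cannot be omitted. If only finitely many terms are prescribed, inequalities between two grids suffice in every degree (Theorems \ref{thmsqf} and \ref{thmfinite}).

\subsection*{Hypergeometric sampling with refills}
Write $|y|=\sum_iy_i$ and $I(m,r)=\{y\in\oN^m:|y|=r\}$. Let $e$ be the all-ones vector and $e_i$ the $i$-th unit vector. An integer vector is \emph{balanced} if its entries differ by at most one. For $y\in\oR^m$, define
\[
S_j(y)=\binom mj^{-1}\sum_{\substack{J\subseteq\{1,\dots,m\}\\|J|=j}}\ \prod_{k\in J}(my_k)\quad(0\le j\le m),
\]
and put $P_{m,j}=S_m^{\,q}S_s$, where $j=qm+s$ and $0\le s<m$. So $P_{m,j}$ is a form of degree $j$ with nonnegative coefficients, and $P_{m,j}=S_j$ for $j\le m$. Our constants are
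\[
\kappa_d(r,m)=\max_{x\in\Delta(m,r)}P_{m,d}(x),\qquad
\varphi_m(r)=\frac{\sigma(m-\sigma)}{m-1}\ \text{ with }\sigma=\operatorname{dist}(r,m\oZ),
\]
where $\varphi_1=0$. Note that $\sigma/2\le\varphi_m(r)\le\sigma\le r$, and that $\varphi_m(r)\ge1$ if $m\nmid r$.

\begin{lemma}\label{lemP}
\begin{itemize}
\item[(i)] On $\oR^m_+$ we have $P_{m,j}(y)\le|y|^j$. Equality holds for multiples of $e$, and for no other $y$ if $j\ge2$.
\item[(ii)] The maximum of $P_{m,j}$ on $I(m,r)$ is attained at the balanced vectors.
\item[(iii)] We have $\kappa_d(r,m)\le\kappa_2(r,m)=1-\varphi_m(r)/r^2$, and $\kappa_d(r,m)=1$ if $m\mid r$. If $m\ge\max\{r,d\}$, then $\kappa_d(r,m)=r^{\underline d}m^d/(r^dm^{\underline d})$, where $r^{\underline d}=r(r-1)\cdots(r-d+1)$.
\end{itemize}
\end{lemma}

\begin{proof}
The cases $m=1$ and $j\le1$ are trivial. For $m\ge2$,
\begin{equation}\label{eqP2}
P_{m,2}(y)=|y|^2-\frac m{m-1}\Big\|y-\frac{|y|}me\Big\|_2^2.
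\end{equation}
On $\Delta_m$, Maclaurin's inequality \cite[Theorem 52]{HLP} gives $S_j\le S_2^{j/2}\le S_2\le1$ for $2\le j\le m$. Hence $P_{m,j}\le P_{m,2}$ on $\Delta_m$ for all $j\ge2$, and (i) follows.

If we vary two entries $y_1,y_2$ while fixing their sum, then $P_{m,j}=(y_1y_2)^q(\alpha+\beta y_1y_2)$ with constants $\alpha,\beta\ge0$. Moving the two entries closer does not decrease this, which proves (ii). Evaluation at balanced vectors now gives (iii).
\end{proof}

Given $x\in\Delta(n,m)$, take a box with $mx_i$ balls of color $i$. Draw $r$ balls without replacement, refilling the box whenever it is empty, and let $Y\in I(n,r)$ count the colors drawn. Then $\oE Y=rx$. For $r\le m$, this is the multivariate hypergeometric distribution used in \cite{KLS}.

\begin{lemma}\label{lemurn}
Let $g\in\MH_{n,d}$. Suppose that $g$ has nonnegative coefficients, or that $g$ is square-free, or that $d=2$ and $g(e_i)\ge0$ for all $i$. Then
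\[
\oE\,g(Y)\ge r^d\kappa_d(r,m)\,g(x).
\]
\end{lemma}

\begin{proof}
Let $i_1,\dots,i_m$ be the colors of the balls, and expand
\[
g\Big(\sum_{k=1}^my_ke_{i_k}\Big)=\sum_{\beta\in I(m,d)}c_\beta y^\beta .
\]
Then $\sum_\beta c_\beta=m^dg(x)$. In all three cases, $c_\beta\ge0$ whenever $\beta$ is not balanced.

Let $y\in I(m,r)$ be balanced, and let $[\beta]$ be the average of $y^\beta$ over all permutations of the entries of $y$. The numbers of times the individual balls are drawn form a uniformly random permutation of $y$, so $\oE g(Y)=\sum_\beta c_\beta[\beta]$. Every $\beta$ majorizes a balanced vector $\lambda\in I(m,d)$. By Muirhead's inequality \cite[Theorem 45]{HLP}, $[\beta]\ge[\lambda]$, with equality if $\beta$ is balanced. Thus $\oE g(Y)\ge m^d[\lambda]g(x)=P_{m,d}(y)g(x)$, and Lemma \ref{lemP}(ii) finishes the proof.
\end{proof}

\subsection*{Bernstein coefficients}
For $f=\sum_\beta f_\beta x^\beta\in\MH_{n,d}$, let $\widehat f=\max_{\beta\in I(n,d)} f_\beta\,\beta!/d!$ be its largest Bernstein coefficient. So $\widehat f\le U$ means that $g=U|x|^d-f$ has nonnegative coefficients. In particular $\overline f\le\widehat f$. Applying Lemma \ref{lemurn} to $g$, at a minimizer of $f$ on $\Delta(n,m)$, we get
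\begin{equation}\label{eqtwo}
U-f_{\Delta(n,r)}\ \ge\ \kappa_d(r,m)\,\big(U-f_{\Delta(n,m)}\big)\qquad\text{for all }r,m\ge1 .
\end{equation}
This holds if $U\ge\widehat f$. It also holds if $d=2$ and $U\ge\overline f$, and if $f$ is square-free and $U=0$. It contains Theorem \ref{thmKLS}(i).

We will construct forms block by block, by means of the next lemma. Let $\mu_r(g)$ denote the \emph{maximum} of $g$ on the grid with denominator $r$.

\begin{lemma}\label{lemglue}
Let $g_1,\dots,g_k$ be forms of degree $d$ with nonnegative coefficients, in disjoint sets of variables. Then $\mu_r(g_1+\dots+g_k)=\max_i\mu_r(g_i)$ for all $r\ge1$.
\end{lemma}

\begin{proof}
Let $y\ge0$ with $|y|=r\ge1$. By Euler's identity, some $j$ satisfies $\partial_jg_i(y)\ge d\,g_i(y)/r$, so $g_i(y+e_j)\ge(1+1/r)g_i(y)$. Hence $r^{d-1}\mu_r(g_i)$ is nondecreasing in $r$. If $r_1+\dots+r_k=r$, it follows that
\[
\sum_{i:\,r_i>0}r_i^d\mu_{r_i}(g_i)\le\sum_ir_i\,r^{d-1}\mu_r(g_i)\le r^d\max_i\mu_r(g_i).
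\]
This proves one inequality. For the other, put all the mass on one block.
\end{proof}

\subsection*{Notation}
We write $[n]=\{1,\dots,n\}$, $x^\beta=\prod_ix_i^{\beta_i}$ and $\beta!=\prod_i\beta_i!$. The support of $x$ is $\operatorname{supp}x=\{i:x_i\ne0\}$. A form is square-free if it has degree at most one in each variable. Global minimizers always refer to the simplex.

\subsection*{Structure}
Section \ref{secquad} treats quadratic forms, and Section \ref{seccubic} cubic and square-free forms. Section \ref{secgen} contains the constructions in arbitrary degree and does not depend on the two preceding sections. Two proofs are postponed to the appendices.

\section{Standard quadratic optimization}\label{secquad}

Let $(\rho_r)_{r\ge1}$ be rational numbers in $[0,1]$. Put $\varepsilon_0=0$ and
\[
\varepsilon_r=r^2\rho_r,\qquad B_m(r)=\rho_mr^2+(1-\rho_m)\varphi_m(r).
\]

\begin{theorem}\label{thmquad}
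There is a quadratic form $f$ with $\rho_r(f)=\rho_r$ for all $r\ge1$ if and only if, for some integer $N\ge2$,
\begin{itemize}
\item[(i)] $\varepsilon_r\le B_m(r)$ for all $r,m\ge1$;
\item[(ii)] $\varepsilon_N=0$, and $\varepsilon_{r+N}=\varepsilon_r$ for all $r\ge N$;
\item[(iii)] $\varepsilon_{r+t}\le B_m(r)+\varphi_N(t)$ for all $m\ge N$ and $r,t\ge0$.
\end{itemize}
\end{theorem}

For necessity we need the following lemma. Eventual periodicity is familiar from parametric problems with linear data (see \cite{W}), and the idea of moving along rational zeros of a quadratic form appears in \cite{DDM}.

\begin{lemma}\label{lemperiod}
Let $f=x^TQx\in\MH_{n,2}$, with $Q$ symmetric and $\underline f=0$, and let $\varepsilon_r=r^2f_{\Delta(n,r)}$. There is an $N\ge2$ satisfying (ii) such that, for each $m\ge N$, there are $y\in I(n,m)$ and $z\in I(n,N)$ with
\[
f(y)=\varepsilon_m,\qquad f(z)=0,\qquad y^TQz=0.
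\]
\end{lemma}

\begin{proof}
After scaling, $Q$ is integral. By Theorem \ref{thmKLS}(ii), $\varepsilon_r\le K$ for some constant $K$. For each $J\subseteq[n]$ that is the support of a zero of $f$ in $\Delta_n$, Vavasis' theorem gives a vector $z_J\in\oN^n\setminus\{0\}$ with $f(z_J)=0$ and $\operatorname{supp}z_J\subseteq J$. We may assume that all $|z_J|$ equal the same number $N_0$. Choose $y_m\in I(n,m)$ with $f(y_m)=\varepsilon_m$.

We claim that for every large $m$ some $J$ satisfies $y_m^TQz_J=0$. Otherwise, take a sequence of exceptions along which $y_m/m$ converges to a point $x$. Then $f(x)=0$. Let $J=\operatorname{supp}x$. There is a $\delta>0$ with $y_m-\delta mz_J\ge0$ for large $m$ in the sequence. Therefore
\[
0\le f(y_m+tz_J)=\varepsilon_m+2t\,y_m^TQz_J\qquad\text{for all }t\ge-\delta m.
\]
So the integer $y_m^TQz_J$ lies in $[0,K/(2\delta m)]$. It is then zero for large $m$, a contradiction.

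By the claim, $\varepsilon_{m+N_0}\le f(y_m+z_J)=\varepsilon_m$ for large $m$. These are nonnegative integers, so equality eventually holds. Take for $N$ a large multiple of $N_0$, and $z=(N/N_0)z_J$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmquad}]
\emph{Necessity.} The numbers $\underline f$ and $\overline f$ are rational by Vavasis' theorem, so we may normalize them to $0$ and $1$. Then (i) is \eqref{eqtwo} with $U=1$, and Lemma \ref{lemperiod} gives (ii).

For $m\ge N$, take $y,z$ as in that lemma. Sample $Y\in I(n,r)$ from the box with contents $y$ and, independently, $Z\in I(n,t)$ from the box with contents $z$. Then $\oE[Y^TQZ]=\frac{rt}{mN}y^TQz=0$. Lemma \ref{lemurn}, applied to $|x|^2-f$, gives
\[
\varepsilon_{r+t}\le\oE f(Y+Z)=\oE f(Y)+\oE f(Z)\le B_m(r)+\varphi_N(t).
\]

\emph{Sufficiency.} Define forms in disjoint sets of variables, with $y\in\oR^m$ and $z\in\oR^N$, by
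\[
g_m=\begin{cases}(1-\rho_m)P_{m,2}(y)&\text{if }1\le m<N,\\
(1-\rho_m)P_{m,2}(y)+2|y||z|+P_{N,2}(z)&\text{if }N\le m<2N.\end{cases}
\]
For $m<N$, the maximum of $g_m$ on $I(m,r)$ is $r^2-B_m(r)$. For $m\ge N$, its maximum on $I(m,r)\times I(N,t)$ is $(r+t)^2-B_m(r)-\varphi_N(t)$. So (i) and (iii) give $\mu_r(g_m)\le1-\rho_r$ for all $m$ and $r$.

If $r<N$, equality holds for $m=r$. If $r\ge N$, write $r=m+lN$ with $N\le m<2N$ and $l\ge0$. At $y=e$, $z=le$, the form $g_m$ takes the value $r^2-\varepsilon_m=r^2-\varepsilon_r$, so equality holds for this $m$.

By Lemma \ref{lemglue}, the form $f=|x|^2-\sum_mg_m$, where $x$ collects all the variables, has grid sequence $(\rho_r)$. Hence $\underline f=\inf_r\rho_r=0$. Finally $\overline f=1$, with the maximum attained at the vertex of any $z$-variable.
\end{proof}

If the range of $f$ is not prescribed, the answer is simpler.

\begin{corollary}\label{corquad}
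A sequence $(a_r)$ is the grid sequence of a quadratic form if and only if it is $2$-admissible. In that case, the infimum of $\overline f$ over all such forms is
\[
\sup_{m\nmid r}\Big(a_m+\frac{r^2(a_r-a_m)}{\varphi_m(r)}\Big).
\]
\end{corollary}

\begin{proof}
A grid sequence satisfies (A1) by inclusion of grids. It satisfies (A2) and (A3) by Lemma \ref{lemperiod}, applied to $f-\underline f|x|^2$. Inequality \eqref{eqtwo} with $U=\overline f$ shows that $\overline f$ is at least the supremum. The converse statements follow from Theorem \ref{thminfinite} below, since $\overline f\le\widehat f$.
\end{proof}

\begin{corollary}
A set $A$ of positive integers equals $\{r:f_{\Delta(n,r)}=\underline f\}$ for some quadratic form $f$ if and only if it is nonempty, eventually periodic and closed under taking multiples.
\end{corollary}

\begin{proof}
Apply Corollary \ref{corquad}. For sufficiency, take $a_r=0$ on $A$ and $a_r=1/r^2$ elsewhere.
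\end{proof}

The next example shows that (iii) does not follow from (i) and (ii). It also shows that the infimum in Corollary \ref{corquad}, here equal to $1$, need not be attained.

\begin{example}
Let $\varepsilon_r=0,\,2,\,3,\,7/3,\,5/3$ for $r\equiv0,\,501,\,502,\,503,\,504\pmod{1000}$ respectively, and $\varepsilon_r=1$ otherwise. Then (ii) holds with $N=1000$. For $m\equiv500$ we have $\varepsilon_{m+2}=B_m(m)+2$. As $\varphi_N(2)<2$, condition (iii) fails for every $N$.

We check (i). It is clear if $m\mid r$. Otherwise $B_m(r)\ge\varphi_m(r)\ge1$, so only $r\equiv501,\dots,504$ matters. We have $B_m(r)\ge3$ if $1000\mid m$ or $m\le r/\sqrt3$. For the remaining $m$ we have $\varphi_m(r)\ge3$, unless $r=m+s$ with $1\le|s|\le3$. If $s\in\{1,2\}$, then
\[
B_m(r)\ge\varepsilon_m+s+\frac{2s}m-\frac{s(s-1)}{m-1}\ge\varepsilon_m+s\ge\varepsilon_r.
\]
For the other four values of $s$, we have $\varepsilon_r\le\varepsilon_m+2|s|/3$ and $B_m(r)\ge\varepsilon_m+0.9|s|$.
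\end{example}

\section{Cubic and square-free polynomials over the simplex}\label{seccubic}

The grid sequence of a cubic attains its infimum only if there is a rational global minimizer. We use a stronger hypothesis, which holds for instance when all global minimizers are rational.

\begin{theorem}\label{thmcubic}
A sequence is $3$-admissible if and only if it is the grid sequence of a cubic form whose rational global minimizers are dense in its set of global minimizers.
\end{theorem}

The existence of such a form is part of Theorem \ref{thminfinite}. The converse needs no nondegeneracy assumption and is proved in Appendix \ref{appcubic}. For example, the sequence equal to $1/r^3$ for odd $r$ and to $0$ for even $r$ belongs to a cubic, but to no quadratic.

For square-free forms we describe all finite parts of grid sequences.

\begin{theorem}\label{thmsqf}
Let $A$ be a finite set of positive integers, and let $a_r$ $(r\in A)$ be rational. There is a square-free $f\in\MH_{n,d}$, for some $n$, with $f_{\Delta(n,r)}=a_r$ for all $r\in A$ if and only if, for all $r,m\in A$,
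\[
a_r\le0,\qquad a_r=0\ \text{ if }r<d,\qquad a_r\le\kappa_d(r,m)\,a_m .
\]
\end{theorem}

\begin{proof}
A square-free form vanishes at all points with fewer than $d$ nonzero coordinates, including the vertices. This gives the first two conditions. The third is \eqref{eqtwo} with $U=0$.

Conversely, let $f=\sum_{m\in A,\,m\ge d}a_mP_{m,d}$ in disjoint sets of variables, or $f=0$ if the sum is empty. This form is square-free, and Lemma \ref{lemglue}, applied to $-f$, shows that it has the required grid minima.
\end{proof}

If $-f$ is the edge polynomial of a hypergraph, then $-r^df_{\Delta(n,r)}$ is the largest number of edges in a blow-up with $r$ vertices. For $r\le m$, the necessity of the third condition is then the averaging argument of Katona, Nemetz and Simonovits \cite{KNS}. For general square-free $f$ and $r\le m$, it is contained in the proofs of \cite{KLS}.

\section{Polynomials of general fixed degree over the simplex}\label{secgen}

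We first show that the inequalities \eqref{eqtwo} are the only constraints on finitely many terms.

\begin{theorem}\label{thmfinite}
Let $A$ be a nonempty finite set of positive integers, and let $U$ and $a_r\le U$ $(r\in A)$ be rational. There is an $f\in\MH_{n,d}$, for some $n$, with $\widehat f\le U$ and $f_{\Delta(n,r)}=a_r$ for all $r\in A$ if and only if
\[
U-a_r\ge\kappa_d(r,m)(U-a_m)\qquad\text{for all }r,m\in A.
\]
\end{theorem}

\begin{proof}
Necessity is \eqref{eqtwo}. For sufficiency, take $f=U|x|^d-\sum_{m\in A}(U-a_m)P_{m,d}$, with the blocks in disjoint sets of variables, and use Lemma \ref{lemglue}.
\end{proof}

For a whole sequence, this construction would need infinitely many variables. The next theorem shows that finitely many suffice, at an arbitrarily small cost in $U$.

\begin{theorem}\label{thminfinite}
Let $(a_r)$ be $d$-admissible. Then
\[
U^*=\sup_{m\nmid r}\Big(a_m+\frac{a_r-a_m}{1-\kappa_d(r,m)}\Big)
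\]
is finite, and every form of degree $d$ with grid sequence $(a_r)$ has $\widehat f\ge U^*$. For each rational $U>U^*$ there is an $f\in\MH_{n,d}$, for some $n$, with grid sequence $(a_r)$ and $\widehat f\le U$. Its set of global minimizers is a finite union of rational points and segments with rational endpoints.
\end{theorem}

We will use one block for each residue class of large denominators. The difficulty is to ensure that this block does not spoil the value at any other denominator. For this we need the following estimate, proved in Appendix \ref{appest}. Put $C=\binom d2$.

\begin{lemma}\label{lemest}
Let $N,m\ge d$. Let $z\in I(N,u)$ and $y\in I(m,w)$ be balanced, with $r=u+w\ge1$. Put
\[
D=r^d-\sum_{j=0}^d\binom djP_{N,d-j}(z)P_{m,j}(y),\qquad\Phi=\varphi_N(u)+\varphi_m(w).
\]
Then $|r^{2-d}D-C\Phi|\le L\Phi/\sqrt r$, where $L$ depends only on $d$.
\end{lemma}

Note that $D=r^d(1-\kappa_d(r,m))$ when $u=0$.

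\begin{proof}[Proof of Theorem \ref{thminfinite}]
By (A3), $K=\sup_rr^2(a_r-a)$ is finite. If $m\nmid r$, then $1-\kappa_d(r,m)\ge1/r^2$ by Lemma \ref{lemP}(iii). Hence $U^*\le a_1+K$. The pair $(r,m)=(1,2)$ gives $U^*\ge a_1$. The bound $\widehat f\ge U^*$ follows from \eqref{eqtwo}.

A constant sequence is realized by $ax_1^d$, so assume $a_1>a$. Put
\[
\rho_r=\frac{a_r-a}{U-a},\qquad\theta=\frac{U^*-a}{U-a}\in(0,1).
\]
Then $0\le\rho_r\le\theta$. The definition of $U^*$ and (A1) give
\begin{equation}\label{eqtheta}
\rho_r\le\rho_m+(\theta-\rho_m)\big(1-\kappa_d(r,m)\big)\qquad\text{for all }r,m\ge1.
\end{equation}

Rescale the polynomials $p_r$ so that $\rho_r=p_r(1/r)$ for $r\ge R$, and index them periodically by all $r\in\oZ$. Replacing $M$ by a multiple, we may assume that $\rho_r=0$ whenever $M\mid r$. In particular $p_0=0$. Since $\rho_r\ge0$, each nonzero $p_r$ has a positive lowest coefficient. After enlarging $R$, each $p_r$ is therefore zero or strictly increasing on $[0,1/R]$. Let $\gamma_r\ge0$ be the coefficient of $t^2$ in $p_r$, so that $r^2\rho_r-\gamma_r\to0$.

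\medskip\noindent\emph{Step 1: two inequalities for the tail.}
After enlarging $R$ again, we have
\begin{equation}\label{eqpk}
p_{km}(t/k)\le p_m(t)\qquad(m\in\oZ,\ k\ge1,\ 0\le t\le1/R).
\end{equation}
Indeed, by (A1) the polynomial $p_m(t)-p_{km}(t/k)$ is nonnegative at $t=1/m'$ for all large $m'\equiv m\pmod M$. It is thus nonnegative on some interval $[0,\delta]$. This settles the finitely many cases with $k\le M$. For general $k$, choose $k_0\in[M]$ with $k_0\equiv k\pmod M$, and use $p_{km}(t/k)\le p_{k_0m}(t/k_0)$.

We also have
\begin{equation}\label{eqgamma}
\gamma_{km+s}\le k^2\gamma_m+\theta C|s|\qquad(m,s\in\oZ,\ k\ge0).
\end{equation}
For $k\ge1$, apply \eqref{eqtheta} to $m'\equiv m\pmod M$ and $r=km'+s$, multiply by $r^2$, and let $m'\to\infty$. Here $r^2(1-\kappa_d(r,m'))\to C|s|$ by Lemma \ref{lemest}. The case $k=0$ is the same as the case $k=1$, $m=0$.

\medskip\noindent\emph{Step 2: the blocks.}
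Let $N\ge\max\{R,d\}$ be a multiple of $M$. For $1\le m<N$, put $g_m=(1-\rho_m)P_{m,d}$. For $N\le m<2N$, define rational numbers $c_j=c_j(m)$ by
\[
1-p_m(t/m)=\sum_{j=0}^dc_j\binom dj(1-t)^{d-j}t^j,
\]
and put
\[
g_m(z,y)=\sum_{j=0}^dc_j\binom djP_{N,d-j}(z)P_{m,j}(y)\qquad(z\in\oR^N,\ y\in\oR^m).
\]
Since $c_j=1+O(N^{-2})$ uniformly in $m$, all $c_j$ are positive for large $N$. For $z,y\ge0$ with $u=|z|$, $w=|y|$ and $r=u+w>0$, we have the identity
\begin{equation}\label{eqid}
r^d-g_m(z,y)=r^dp_m\Big(\frac w{rm}\Big)+\sum_{j=0}^dc_j\binom dj\Big(u^{d-j}w^j-P_{N,d-j}(z)P_{m,j}(y)\Big).
\end{equation}
All terms on the right are nonnegative, by Lemma \ref{lemP}(i) and because $w/(rm)\le1/R$.

\medskip\noindent\emph{Step 3: if $N$ is large, then $\mu_r(g_m)\le1-\rho_r$ for all $m<2N$ and all $r\ge1$.}
For $m<N$ this follows from \eqref{eqtheta}, as $\theta<1$. Suppose that it fails along a sequence $N\to\infty$, with $m\in[N,2N)$ and $r$ depending on $N$. By Lemma \ref{lemP}(ii), it fails at balanced vectors $z\in I(N,u)$ and $y\in I(m,w)$ with $u+w=r$. With $D$ and $\Phi$ as in Lemma \ref{lemest}, identity \eqref{eqid} gives
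\begin{equation}\label{eqbad}
r^2\rho_r>r^2p_m\Big(\frac w{rm}\Big)+\big(\min_jc_j\big)\,r^{2-d}D .
\end{equation}
Both terms on the right are nonnegative, and $\min_jc_j\to1$. Passing to a subsequence, either $u$ and $w$ are constant or $r\to\infty$.

Suppose that $u$ and $w$ are constant. Then $P_{N,i}(z)\to u^{\underline i}$ and $P_{m,j}(y)\to w^{\underline j}$. By the Vandermonde--Chu identity, $D\to r^d-r^{\underline d}$, so \eqref{eqbad} gives $\rho_r\ge1-r^{\underline d}/r^d>0$. On the other hand, \eqref{eqtheta} for the pair $(r,N)$ gives $\rho_r\le\theta(1-r^{\underline d}/r^d)$ in the limit. This is a contradiction.

Suppose that $r\to\infty$. The left side of \eqref{eqbad} is bounded, so $\Phi$ is bounded by Lemma \ref{lemest}. Along a further subsequence, $m$ and $r$ are constant modulo $M$, and
\[
w=km+s,\qquad u=lN+s',
\]
with integers $k,l\ge0$ and constant integers $s,s'$. Then $r\equiv km+s+s'\pmod M$ and $\Phi\to|s|+|s'|$.

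First let $s=s'=0$. If $k=0$, then $\rho_r=0$, which contradicts \eqref{eqbad}. If $k\ge1$, then \eqref{eqpk} with $t=k/r\le1/m$ gives $\rho_r\le p_m(k/r)=p_m(w/(rm))$, which also contradicts \eqref{eqbad}.

Now let $|s|+|s'|\ge1$. If $\gamma_m>0$, the first term on the right of \eqref{eqbad} equals $(\gamma_m+o(1))(w/m)^2$. So $k$ is bounded and may be assumed constant, and this term tends to $k^2\gamma_m$. If $\gamma_m=0$, the term is at least $0=k^2\gamma_m$. In both cases, passing to the limit in \eqref{eqbad} gives
\[
\gamma_{km+s+s'}\ge k^2\gamma_m+C(|s|+|s'|)>k^2\gamma_m+\theta C|s+s'|.
\]
This contradicts \eqref{eqgamma}.

\medskip\noindent\emph{Step 4: assembling the blocks.}
Fix $N$ as in Step 3, and let $g=\sum_{m<2N}g_m$ in disjoint sets of variables. If $r<N$, then $\mu_r(g_r)=1-\rho_r$. If $r\ge N$, write $r=m+lN$ with $N\le m<2N$ and $l\ge0$. By \eqref{eqid},
\[
g_m(le,e)=r^d\big(1-p_m(1/r)\big)=r^d(1-\rho_r).
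\]
Step 3 and Lemma \ref{lemglue} now give $\mu_r(g)=1-\rho_r$ for all $r$. So $f=U|x|^d-(U-a)g$ has grid sequence $(a_r)$ and satisfies $\widehat f\le U$.

The global minimizers of $f$ are the points where $g=1$. Each block is at most $1$ on its own simplex and $d\ge2$, so such a point is supported on one block. If $m<N$, it must be the barycenter of that block. If $m\ge N$, then \eqref{eqid} and Lemma \ref{lemP}(i) show that $g_m=1$ exactly when $z$ and $y$ are multiples of $e$ and $p_m(|y|/m)=0$. This set is the point $(e/N,0)$ if $p_m\ne0$, and the segment from $(e/N,0)$ to $(0,e/m)$ if $p_m=0$.
\end{proof}

Theorem \ref{thmcubic} does not extend to quartics.

\begin{example}
On $\Delta_3$, put $\xi=x_1-\frac12$ and $f=(\xi-x_2^2)^2+\xi^2x_2$, made homogeneous of degree four with powers of $|x|$. The only global minimizer is $(\frac12,0,\frac12)$. For odd $r$, every grid point has $|\xi|\ge1/(2r)$. If $x_2^2\le|\xi|/2$, then $f\ge\xi^2/4$, and otherwise $f\ge|\xi|^{5/2}/\sqrt2$. Taking $\xi=1/(2r)$ and $x_2$ within $1/r$ of $\sqrt\xi$ gives $f=O(r^{-5/2})$. So $f_{\Delta(3,r)}$ has order $r^{-5/2}$ for odd $r$, and (A3) fails.
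\end{example}

\section{Concluding remarks}

The hypergeometric distribution was introduced in \cite{KLS} as a tool for proving upper bounds. Once refills are allowed, it yields all the constraints on finitely many grid minima. For quadratics, a second box and eventual periodicity account for all the constraints on the infinite sequence.

Some questions remain open. For $d\ge3$ our threshold concerns $\widehat f$, and we have not determined the least possible value of $\overline f$. Our characterization does not cover cubics with an isolated irrational minimizer. Finally, the constructions use on the order of $N^2$ variables, and we do not know how many variables a given sequence requires.

\appendix

\section{}\label{appcubic}

We complete the proof of Theorem \ref{thmcubic}. Let $f\in\MH_{n,3}$ have its rational global minimizers dense among all global minimizers. Conditions (A1) and (A2) are clear. After subtracting $\underline f|x|^3$ and scaling, we have $\underline f=0$ and $f(x)=T(x,x,x)$ for an integral symmetric trilinear form $T$. The numbers $W_r=r^3f_{\Delta(n,r)}$ are nonnegative integers. We must show that, for some $N$, they are eventually affine in $r$ on each residue class modulo $N$.

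Let $Z$ be the set of zeros of $f$ in $\Delta_n$, and $Z_J$ the set of those with support $J$. On the line through two points of $Z_J$, the cubic $f$ has two double zeros, so it vanishes identically. Hence $Z_J$ is convex, and $f$ vanishes on its affine hull. (The convexity of the set of local minima of a cubic is known; see \cite{AZ}.) Let $L_J$ be the affine hull of the rational points of $Z_J$. Then $L_J\cap\Delta_n$ is a rational polytope contained in $Z$, possibly empty. The union of these polytopes is closed and contains every rational zero, so it equals $Z$.

Each $x\in Z$ minimizes $f$ on $\oR^n_+$. Therefore
\begin{equation}\label{eqkkt}
T(e_i,x,x)\ge0\quad\text{for all }i,\qquad\text{with equality if }i\in\operatorname{supp}x.
\end{equation}
For $H\subseteq[n]$, the quadratic form $q_H(x)=\sum_{i\in H}T(e_i,x,x)$ is thus nonnegative on $Z$. Call a pair $(H,J)$ \emph{good} if $q_H$ vanishes at some point of $\{x\in Z:\operatorname{supp}x\subseteq J\}$. This set is a finite union of rational polytopes, so by Vavasis' theorem the point can be chosen rational. Clearing denominators, we obtain an integer $N\ge1$ and, for each good pair, a vector $z_{H,J}\in I(n,N)$ supported in $J$ with
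\[
f(z_{H,J})=q_H(z_{H,J})=0.
\]

Choose $y_r\in I(n,r)$ with $f(y_r)=W_r$. We claim that for every large $r$, one of the vectors $z=z_{H,J}$ satisfies
\begin{equation}\label{eqclaim}
z\le y_r\qquad\text{and}\qquad T(y_r,z,z)=0.
\end{equation}
Otherwise, take a sequence of exceptions along which $H=\operatorname{supp}y_r$ is constant and $y_r/r\to x$. Then $x\in Z$. Let $J=\operatorname{supp}x$ and fix $j\in J$. For $i\in H$, the minimality of $y_r$ and \eqref{eqkkt} give
\[
0\le\frac{f(y_r-e_i+e_j)-f(y_r)}{r^2}\ \longrightarrow\ -3T(e_i,x,x)\le0.
\]
So $q_H(x)=0$, and $(H,J)$ is good. The vector $z=z_{H,J}$ is supported in $J$, so $z\le y_r$ for large $r$ in the sequence. By \eqref{eqkkt} and $q_H(z)=0$, we have $T(e_i,z,z)=0$ for all $i\in H$. Hence $T(y_r,z,z)=0$. This contradiction proves the claim.

For large $r$, it follows from \eqref{eqclaim} that
\[
W_{r+N}+W_{r-N}\le f(y_r+z)+f(y_r-z)=2f(y_r)+6T(y_r,z,z)=2W_r.
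\]
So the integers $W_{r+N}-W_r$ are eventually nonincreasing along each residue class modulo $N$. From that point on none of them is negative, since otherwise $W_r$ would tend to $-\infty$ along that class. They are therefore eventually constant on each class, which proves (A3). \qed

\section{}\label{appest}

We prove Lemma \ref{lemest}. Write $y=\frac wme+v$ and $z=\frac uNe+v'$, so that the entries of $v$ and of $v'$ sum to zero. For $j\le d\le m$, expanding the products in the definition of $S_j$ gives
\[
P_{m,j}(y)=\sum_{i=0}^j\binom jiw^{j-i}P_{m,i}(v),
\]
and similarly for $z$. By the binomial theorem,
\begin{equation}\label{eqexp}
r^d-D=\sum_{i+i'\le d}\frac{d!}{i!\,i'!\,(d-i-i')!}\;r^{d-i-i'}P_{m,i}(v)P_{N,i'}(v').
\end{equation}
We have $P_{m,0}(v)=1$ and $P_{m,1}(v)=0$. By \eqref{eqP2}, $P_{m,2}(v)=-\frac m{m-1}\|v\|_2^2=-\varphi_m(w)$. The same holds for $v'$, with $\varphi_N(u)$. So the terms with $i+i'\le2$ add up to $r^d-Cr^{d-2}\Phi$.

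The power sums of $v$ satisfy $|\sum_kv_k^i|\le\|v\|_2^i$ for all $i\ge1$. By Newton's identities and induction, the $i$-th elementary symmetric polynomial of $v$ obeys the same bound. Since $m^i/\binom mi\le i^i$ and $\|v\|_2^2\le\Phi$, we get $|P_{m,i}(v)|\le i^i\Phi^{i/2}$ for $1\le i\le d$, and likewise for $v'$.

Finally $\Phi\le r$. A term of \eqref{eqexp} with $h=i+i'\ge3$ is thus at most, in absolute value, a constant depending on $d$ times
\[
r^{d-h}\Phi^{h/2}\le\Phi\,r^{d-1-h/2}\le\Phi\,r^{d-5/2}.
\]
Summing these terms and dividing by $r^{d-2}$ proves the lemma. \qed

\end{document}
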